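# LOWER BOUNDS FOR SUPPORT VECTOR MACHINES WITH AN ARBITRARY FIXED KERNEL WHEN THE FEATURES ARE CONDITIONALLY INDEPENDENT

Claude

*Autonomous unpublished manuscript*

*Binary classification from $m$ examples is considered for $n$ features that take $g$ values each and are independent within each class. The naive Bayes procedure has excess misclassification probability at most $2\sqrt{ng/m}$. For $m\ge(gn\ln g)^n$, regularized empirical risk minimization with the absolute, hinge, or quadratic loss is shown to have worst-case excess at least $c_0^n\sqrt{g^n/m}$, where $c_0>0$ is an absolute constant. The bound holds for every kernel and regularization parameter chosen independently of the sample, provided that the method has a free intercept or codes the classes by 0 and 1. It is sharp up to the factor $c_0^n$. For Boolean features, the same methods need a sample size that is superpolynomial in the number of features and the inverse accuracy.*

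**Keywords:** classification, support vector machine (SVM), naive Bayes procedure, conditional independence, empirical risk minimization, lower bound.

## INTRODUCTION

This paper compares two standard ways of constructing a binary classifier from $m$ independent examples. The first estimates the distribution of the features in each class and applies the Bayes formula. The second, the support vector machine (SVM), minimizes a regularized convex empirical risk in a reproducing kernel Hilbert space [1]. Efficiency is measured by the mean excess of the misclassification probability over its theoretical minimum [2].

Norkin and Keyzer [3] estimated this quantity for the SVM so that the method could be compared with others. One of their benchmarks is the Bayesian procedure for conditionally independent features, which has the unimprovable rate $C/\sqrt m$ [4]. Their SVM estimates assume that the conditional median or mean belongs to the Hilbert space, and they contain its unknown norm. The number of features enters only through such constants, and the choice of the kernel is left to the user. The comparison therefore remains incomplete: can some kernel make the SVM as efficient as the Bayesian procedure on the class for which that procedure is designed?

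A positive answer would be natural. If there are $n$ conditionally independent features with $g$ values each, the optimal classifier is a linear threshold function of $ng$ indicator variables. Minimizing the number of training errors over such functions requires a sample size linear in $ng$ [2, 5]. Moreover, the SVM needs only to be on the correct side of the threshold. It need not approximate the conditional median or mean.

Known results do not settle the question. Refined SVM estimates such as [6, 7] are upper bounds. Lower bounds based on the dimension needed to represent the optimal classifiers [8, 9] give at most $ng+1$ here. The failures of convex risk minimization found in [10, 11] concern linear predictors in the original features. The closest work is that of Daniely, Linial, and Shalev-Shwartz [12], who bound the approximation ratio of methods with arbitrary kernels in agnostic learning of halfspaces. Their hard distributions are specially constructed mixtures with no independence constraint, and their learners are assumed to nearly minimize the true convex risk.

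The present paper gives a negative answer for the absolute, hinge, and quadratic losses. Two restrictions apply throughout. The kernel and the regularization parameter may depend on $n,g,m$, but not on the sample. The method must either code the classes by 0 and 1, as in [3], or have an unpenalized intercept, as in [1]. For every such method and all $n,g\ge2$, the worst-case excess on conditionally independent distributions is at least

$$c_0^n\min\Big\{\sqrt{g^n/m},\ (n\ln g)^{-n/2}\Big\}.$$

A majority vote in each of the $g^n$ cells attains $\sqrt{g^n/m}$ without any independence assumption. Thus, for fixed $n$ and $m\ge(gn\ln g)^n$, the best kernel gains only a constant factor from independence. For Boolean features, we show that accuracy $1/n$ requires more than $n^s$ examples, with $s$ of order $\sqrt{\ln n/\ln\ln n}$. The Bayesian procedure needs at most $8n^3$.

The proof has two parts. A method that recognizes a rare class concentrated near a random product set must penalize almost all directions in the function space only weakly. A method with such a weak penalty follows the label noise.

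Section 1 recalls the estimate for the Bayesian procedure. Section 2 defines the SVM and gives the upper bound. Sections 3 and 4 contain the two parts of the argument, and Section 5 derives the efficiency estimates.

## 1. THE BAYESIAN PROCEDURE FOR CONDITIONALLY INDEPENDENT FEATURES

Let $X=\{1,\dots,g\}^n$, and let $(y_i,x_i)$, $i=1,\dots,m$, be independent observations with distribution $P$ on $\{0,1\}\times X$. A classifier *errs* at $x$ if it outputs a label $y$ with $P(y,x)<P(1-y,x)$. The mean excess misclassification probability of a method is

$$\Delta_m(P)=\sum_{x\in X}|P(1,x)-P(0,x)|\,\Pr\{\text{the constructed classifier errs at }x\}.\tag{1}$$

**Definition 1.** The class $\mathcal B(n,g)$ consists of the distributions $P(y,x)=\pi_y\prod_{j=1}^n p_{yj}(x^j)$, where $x=(x^1,\dots,x^n)$ and $\pi$ and $p_{yj}$ are arbitrary probability vectors.

The Bayesian procedure estimates $\pi$ and $p_{yj}$ by frequencies, after adding one to every count. It forms the corresponding distribution $\hat P$ and maximizes $\hat P(y,x)$ over $y$. The following estimate is of the type established in [4], and its standard proof is included for completeness.

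**THEOREM 1.** The Bayesian procedure satisfies $\Delta_m(P)\le2\sqrt{ng/m}$ for all $P\in\mathcal B(n,g)$.

**Proof.** A binomial variable $B$ with parameters $l,p$ satisfies $pE(1+B)^{-1}\le1/(l+1)$. By Jensen's inequality, the estimate $\hat p$ of a probability vector of length $g$ from $l$ observations has mean Kullback–Leibler divergence

$$E\,\mathrm{KL}(p\|\hat p)\le\ln\sum_ip_i^2E\hat p_i^{-1}\le\ln\frac{l+g}{l+1}\le\frac{g-1}{l+1}.$$

The chain rule and the same binomial inequality for the class sizes give

$$E\,\mathrm{KL}(P\|\hat P)\le\frac{1+2n(g-1)}{m+1}\le\frac{2ng}{m}.$$

An error at $x$ implies $|P(1,x)-P(0,x)|\le\sum_y|P(y,x)-\hat P(y,x)|$. Pinsker's inequality completes the proof.

We also need the usual two-point bound. Concentrate the features at one point, and let the probability of label 1 be $1/2\pm1/(4\sqrt m)$. The two sample distributions have divergence at most $4/3$, and hence total variation distance at most $\sqrt{2/3}$. Therefore every method satisfies

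$$\sup_{P\in\mathcal B(n,g)}\Delta_m(P)\ge\frac1{25\sqrt m}.\tag{2}$$

## 2. REGULARIZED EMPIRICAL RISK MINIMIZATION ON A FINITE FEATURE SPACE

We consider losses $c(0,u)=\varphi(u)$ and $c(1,u)=\varphi(1-u)$, where

$$\varphi(u)=|u|,\qquad\varphi(u)=\max\{u,0\},\qquad\text{or}\qquad\varphi(u)=u^2.$$

These are the absolute, hinge, and quadratic losses. The first two will be called *piecewise linear*.

**Definition 2.** An *SVM* is specified by one of these losses, a linear space $V$ of functions on $X$, and a nonnegative quadratic form $\Omega$ on $V$. The pair $(V,\Omega)$ may depend on $n,g,m$, but not on the sample. The method finds a minimizer $\hat f$ of

$$J(f)=\sum_{i=1}^mc(y_i,f(x_i))+\Omega(f),\qquad f\in V,\tag{3}$$

and assigns label 1 to $x$ if and only if $\hat f(x)>1/2$.

A minimizer exists because $J$ is convex, piecewise quadratic, and bounded below. Any rule for choosing among minimizers is allowed. We write $\Omega(f,v)$ for the associated symmetric bilinear form.

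For a kernel $k$, the choice $V=H_k$, $\Omega(f)=m\lambda\|f\|_k^2$ gives the method of [3] with labels 0 and 1. A free intercept corresponds to $V=H_k+\mathbb R$ and $\Omega(f)=m\lambda\min_b\|f-b\|_k^2$, where the minimum is over $b$ with $f-b\in H_k$. In this case, the substitution $F=2f-1$ and a rescaling of $\lambda$ give the usual machine with labels $\pm1$ and threshold zero. Unregularized minimization over an arbitrary linear space is also included.

Let $a_x$ and $b_x$ be the numbers of observations at $x$ with labels 1 and 0. Put

$$m_x=a_x+b_x,\qquad d_x=a_x-b_x,\qquad\ell_x(u)=a_xc(1,u)+b_xc(0,u).$$

Then $J(f)=\sum_x\ell_x(f(x))+\Omega(f)$ and $\operatorname{Var}d_x\le Em_x$. Denote by $\bar u$ the point of $[0,1]$ nearest to $u$. For a piecewise-linear loss, $\ell_x$ has slope $-d_x$ on $(0,1)$, and

$$\ell_x(u)-\ell_x(0)\ge-d_x\bar u+\min\{a_x,b_x\}|u-\bar u|\ge-(d_x)_+.\tag{4}$$

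The next statement is the familiar estimate for the cellwise majority vote.

**THEOREM 2.** Let $k(x,x')=\mathbf 1\{x=x'\}$ and $0<\lambda<1/(4m^2g^n)$. For each of the three losses, with or without an intercept, $\Delta_m(P)\le\sqrt{g^n/m}$ for every distribution $P$.

**Proof.** Compare $\hat f$ with a $[0,1]$-valued function that minimizes every $\ell_x$. This gives

$$\sum_x[\ell_x(\hat f(x))-\min\ell_x]\le m\lambda g^n<\frac1{4m}.$$

A decision against a strict majority at $x$ contributes at least $1/2$ for a piecewise-linear loss, and at least $d_x^2/(4m_x)\ge1/(4m)$ for the quadratic loss. Hence no such decision is made, and an error at $x$ implies $|Ed_x|\le|d_x-Ed_x|$. By (1), $m\Delta_m(P)\le\sum_x\sqrt{Em_x}\le\sqrt{mg^n}$. The theorem is proved.

## 3. RECOGNITION OF A RARE CLASS AND FLEXIBILITY OF THE REGULARIZER

**Definition 3.** A *core* with parameters $s\ge2$ and $\kappa\ge1$ is a set $Z\subseteq X$ whose $N$ points are identified with distinct $s$-element subsets of a finite set $\mathcal I$. We require that, for every $x\in Z$ and every nonempty $T\subseteq\mathcal I$, at most $\kappa^{|T|}$ points $x'\in Z$ satisfy $x'\setminus x=T$.

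Two examples will be used.

- The grid $\{1,\dots,g_0\}^n$ is a core with $s=n$ and $\kappa=1$. A point $x$ is identified with $\{(j,x^j):j\le n\}$.
- The Boolean vectors of a given length with exactly $s$ ones form a core with $\kappa=s$, since $\binom{s}{|T|}\le s^{|T|}$.

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ refer to the standard scalar product and norms in $\mathbb R^Z$. They are applied to functions on $X$ by restriction.

Let $\gamma\in(0,1/100]$ be a small absolute constant, to be fixed in Section 4. Set

$$p=\frac{\gamma^2}{200\kappa},\qquad\delta=\frac{2^{-s}\gamma^2}{400},\qquad M=p^sN,\qquad r=\ln\frac N{p^s},\qquad\nu_*=\frac{100(16r)^s}{\delta^2}.\tag{5}$$

Let $A$ be a random subset of $\mathcal I$ that contains each element independently with probability $p$. Put $Z_A=\{x\in Z:x\subseteq A\}$, so that $E|Z_A|=M$.

**Definition 4.** The regularizer is *$\rho$-flexible* on $Z$ if there is a subspace $W\subseteq V$ such that restriction to $Z$ is injective on $W$, $\dim W\ge(1-\gamma)N$, and $\Omega(v)\le\rho\|v\|^2$ for all $v\in W$.

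The first lemma says that even rough imitations of the indicators of $Z_A$ force flexibility. Estimating dimension by a trace is standard, and moment inequalities have been used for related Kolmogorov widths [13]. The additional point here is that the values on $Z_A$ may vary arbitrarily between $1/2$ and 1, while the resulting dimension is still almost $N$.

**LEMMA 1.** Let $\rho>0$, and let a random function $f\in V$ be defined jointly with $A$. Suppose that $f=u+h_1+h_2$ on $Z$, where $0\le u\le1$ and $u=0$ outside $Z_A$. Suppose also that

$$E\,|\{x\in Z_A:u(x)<1/2\}|\le\delta M,\qquad E\,\Omega(f)\le\delta\rho M,$$

$$E(\|h_1\|_1\mid A)\le\delta r^{-s/2}(|Z_A|+M),\qquad E\|h_2\|^2\le\delta M.$$

Then the regularizer is $\rho$-flexible on $Z$.

**Proof.** For $v\in V|_Z$, let $\tilde\Omega(v)$ be the least value of $\Omega$ on extensions of $v$. This is a nonnegative quadratic form, and a minimizing extension can be chosen linearly in $v$. Let $W_0\subseteq V|_Z$ be spanned by its eigenvectors with eigenvalues at most $\rho$. Let $Q$ be the orthogonal projection of $\mathbb R^Z$ onto $W_0^\perp$. Then

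$$\|Qf\|^2\le\Omega(f)/\rho\qquad(f\in V).\tag{6}$$

It suffices to prove that $\operatorname{tr}Q\le\gamma N$.

Define

$$\zeta_i=\frac{\mathbf 1\{i\in A\}-p}{1-p},\qquad\chi(x)=\prod_{i\in x}\zeta_i,\qquad\psi=Q\chi.$$

The variables $\zeta_i$ are independent and centered, $|\zeta_i|\le1$, and $E\zeta_i^2=p/(1-p)\le2p$. In particular, $E\|\psi\|^2\le E\|\chi\|^2\le2^sM$. We estimate $E\langle\psi,u\rangle$ from both sides.

*Lower estimate.* Fix $x\in Z$ and condition on $x\subseteq A$. Then $\zeta_i=1$ for $i\in x$, and

$$\psi(x)-Q_{xx}=\sum_{T\ne\varnothing}\Big(\sum_{x':\,x'\setminus x=T}Q_{xx'}\Big)\prod_{i\in T}\zeta_i.$$

The products that occur here are orthogonal. The Cauchy–Schwarz inequality and Definition 3 give

$$E\big((\psi(x)-Q_{xx})^2\mid x\subseteq A\big)\le\sum_{x'\ne x}(2p\kappa)^{|x'\setminus x|}Q_{xx'}^2\le2p\kappa=\frac{\gamma^2}{100}.$$

Since $0\le Q_{xx}\le1$ and $0\le u\le1$, it follows that

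$$E\langle\psi,u\rangle\ge E\sum_{x\in Z_A}\big(Q_{xx}u(x)-|\psi(x)-Q_{xx}|\big)\ge M\Big(\frac{\operatorname{tr}Q}{2N}-\frac\delta2-\frac\gamma{10}\Big).\tag{7}$$

*Upper estimate.* We have

$$\langle\psi,u\rangle=\langle\chi,Qf\rangle-\langle\psi,h_2\rangle-\langle\psi,h_1\rangle.$$

By (6) and the hypotheses, each of the first two terms has mean at most $\sqrt{2^s\delta}\,M=\gamma M/20$.

For the third term we use Bonami's inequality [14, Ch. 9]. For $r\ge2$, the $L_r$ norm of a polynomial of degree $s$ in independent symmetric signs is at most $(r-1)^{s/2}$ times its $L_2$ norm.

Given $\zeta$, draw independent signs $\varepsilon_i$ with conditional means $\zeta_i$. Unconditionally, they are independent and symmetric. The quantity $\psi(x)$ is a multilinear polynomial in $\zeta$ whose coefficient vector has Euclidean norm at most 1. It equals the conditional mean of the same polynomial in $\varepsilon$. Jensen's and Bonami's inequalities therefore give

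$$E\|\psi\|_\infty^r\le Nr^{sr/2}.$$

By Hölder's inequality and the definition of $r$, for every $x\in Z$,

$$E\big(\|\psi\|_\infty\mathbf 1\{x\in Z_A\}\big)\le N^{1/r}r^{s/2}(p^s)^{1-1/r}=e\,r^{s/2}p^s.$$

Also, $E\|\psi\|_\infty\le e\,r^{s/2}$. Since $\psi$ is determined by $A$, we obtain $E|\langle\psi,h_1\rangle|\le2e\delta M$.

Comparison with (7) yields $\operatorname{tr}Q/(2N)\le\gamma/5+6\delta\le\gamma/2$. The lemma is proved.

We now describe distributions on which an accurate SVM produces such functions. Put $\sigma=1/4$ for a piecewise-linear loss and $\sigma=0$ for the quadratic loss, with $0^0=1$. Suppose that for every $A\subseteq\mathcal I$ a distribution $P_A$ is given such that

$$mP_A(0,x)=\nu,\qquad mP_A(1,x)=(\nu+\sqrt\nu)\,\sigma^{|x\setminus A|}\qquad(x\in Z),\tag{8}$$

$$E_{P_A}\sum_{x\notin Z}\frac{a_x^2}{m_x}\le M.\tag{9}$$

Terms with $m_x=0$ are taken to be zero. Within the core, label 1 is optimal exactly on $Z_A$. Condition (9) limits how much the empirical risk can be reduced outside the core.

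**LEMMA 2.** Suppose that (8) and (9) hold with $\nu\ge\nu_*$, and that an SVM satisfies

$$E_A\Delta_m(P_A)\le\frac{\delta M\sqrt\nu}{2m}.\tag{10}$$

Then its regularizer is $\rho$-flexible on $Z$, with $\rho=6\sqrt\nu/\delta$ for a piecewise-linear loss and $\rho=\nu$ for the quadratic loss.

**Proof.** Draw $A$, and then draw a sample from $P_A$. Let $B=\{x\in Z_A:\hat f(x)\le1/2\}$. By (1), (8), and (10), $E|B|\le\delta M/2$. For $x\in Z_A$, we also have

$$E(|d_x|\mid A)\le\sqrt\nu+\sqrt{2\nu+\sqrt\nu}\le3\sqrt\nu.\tag{11}$$

Let $\mathcal G$ be the event that all counts $a_x,b_x$ with $x\in Z$ lie between $3/4$ and $5/4$ times their conditional means given $A$. Every nonzero mean is at least $4^{-s}\nu$. The Chernoff inequality and (5) give

$$\Pr(\mathcal G^c\mid A)\le4N\exp(-4^{-s}\nu/48)\le4Ne^{-r-\delta^{-2}}\le\delta/2.$$

We apply Lemma 1 with $f=\hat f$ on $\mathcal G$. Outside $\mathcal G$, we put $f=u=h_1=h_2=0$.

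*Piecewise-linear losses.* On $\mathcal G$, let $u=\bar f\,\mathbf 1_{Z_A}$, $h_1=f-u$, and $h_2=0$. The expected number of points of $Z_A$ with $u<1/2$ is at most $\delta M$.

On $\mathcal G$, we have $\min\{a_x,b_x\}\ge\frac34 4^{-s}\nu$ throughout $Z$, and $-d_x\ge3\nu/8$ on $Z\setminus Z_A$. Hence (4) and $J(f)\le J(0)$ imply

$$\Omega(f)+\tfrac34\,4^{-s}\nu\|h_1\|_1\le\sum_{x\in Z_A}(d_x)_++\sum_{x\notin Z}(d_x)_+.$$

Since $(d_x)_+\le a_x^2/m_x$, conditions (9) and (11) bound the conditional mean of the right-hand side by $3\sqrt\nu(|Z_A|+M)$. Thus

$$E\,\Omega(f)\le6\sqrt\nu M,\qquad E(\|h_1\|_1\mid A)\le4^{s+1}\nu^{-1/2}(|Z_A|+M).$$

As $\nu\ge\nu_*$, all the hypotheses of Lemma 1 hold.

*Quadratic loss.* On $\mathcal G$, let $u=\frac12\mathbf 1_{Z_A}$, $h_1=0$, and $h_2=f-u$. Differentiating $J(tf)$ at $t=1$ gives

$$\Omega(f)+\sum_x\big(m_xf(x)^2-a_xf(x)\big)=0.$$

A term with $x\notin Z$ is at least $-a_x^2/(4m_x)$. For $x\in Z\setminus Z_A$, we have $a_x=0$, and the term is at least $\frac34\nu f(x)^2$. For $x\in Z_A$, put $z=f(x)-1/2$. The term then equals

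$$m_xz^2+\frac{m_xz}2-\frac{d_xz}2-\frac{d_x}4\ \ge\ \frac{m_xz^2}2-\frac{|d_x|}2-\frac{m_x}4\mathbf 1\{z\le0\}.$$

Here we used $|d_xz|/2\le m_xz^2/4+|d_x|/4$ and $|z|/2\le z^2/4+1/4$. On $\mathcal G$, the points of $Z_A$ satisfy $3\nu/2\le m_x\le3\nu$. Consequently,

$$\Omega(f)+\tfrac34\nu\|h_2\|^2\le\tfrac34\nu|B|+\tfrac12\sum_{x\in Z_A}|d_x|+\tfrac14\sum_{x\notin Z}\frac{a_x^2}{m_x}.$$

The mean of the right-hand side is at most $(\frac38\delta\nu+2\sqrt\nu)M\le\frac34\delta\nu M$. Lemma 1 applies with $\rho=\nu$. The lemma is proved.

## 4. MISCLASSIFICATION CAUSED BY A FLEXIBLE REGULARIZER

That a space of large effective dimension obstructs minimization of the true convex risk is one of the steps in [12]. Here we need errors of the classifier itself, on a prescribed feature distribution. They will be obtained from the optimality conditions for (3).

**LEMMA 3.** The following holds for a sufficiently small absolute constant $\gamma$. Let $N\ge1/\gamma$ and $\nu'\ge\gamma^{-1}\ln N$. Let $\mu$ be a distribution on $X$ such that

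$$m\mu(x)=\nu'\quad(x\in Z),\qquad E_\mu\sum_{x\notin Z}\sqrt{m_x}\le\gamma N/4.\tag{12}$$

Under $P^\pm$, let $x$ have distribution $\mu$, and let the label be independent of $x$ and equal to 1 with probability $(1\pm t)/2$, where $t=\gamma\mu(Z)/\sqrt{\nu'}$.

Suppose that the regularizer is $\rho$-flexible on $Z$, with $\rho\le\gamma\sqrt{\nu'}$ for a piecewise-linear loss or $\rho\le\gamma\nu'$ for the quadratic loss. Then

$$\max\{\Delta_m(P^+),\Delta_m(P^-)\}\ge\gamma^2\mu(Z)^2/\sqrt{\nu'}.$$

**Proof.** By (1), it suffices to show that under one of the two distributions the expected number of errors in $Z$ is at least $\gamma N$. The argument imposes finitely many absolute upper bounds on $\gamma$.

By the Chernoff and Markov inequalities, with probability at least $1/2$,

$$\nu'/2\le m_x\le2\nu'\quad(x\in Z),\qquad\sum_{x\notin Z}\sqrt{m_x}\le\gamma N.\tag{13}$$

Fix $x_1,\dots,x_m$ satisfying (13). Probabilities below refer to the labels unless stated otherwise.

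At most $\gamma N$ distinct sample points lie outside $Z$. Let $W_1$ consist of the functions in the subspace $W$ of Definition 4 that vanish at all these points. Then $\dim W_1\ge(1-2\gamma)N$, and $W_1$ does not depend on the labels.

*Piecewise-linear losses.* We use only $P^+$ and write $f=\hat f$. Put $\Gamma=\sum_{x\in X}(d_x)_+$. Since $tm=\gamma N\sqrt{\nu'}$,

$$E\Gamma\le tm+\sum_x\sqrt{m_x}\le2N\sqrt{\nu'}.$$

Hence, with probability at least $3/4$,

$$\Gamma\le8N\sqrt{\nu'}.\tag{14}$$

Let $D=\{x\in Z:d_x<-34\sqrt{\nu'}\}$. The variables $d_x$, $x\in Z$, are independent, with means at most $\sqrt{\nu'}$ and variances at least $\nu'/4$. By the Berry–Esseen inequality, each point belongs to $D$ with probability at least $\beta=\Phi(-70)/2$ when $\gamma$ is small enough. Here $\Phi$ is the standard normal distribution function.

Let $U=(W_1|_Z)^\perp$, and consider the sets

$$H(h)=\{x\in Z:h(x)\le33\sqrt{\nu'}\},\qquad h\in U.$$

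The nonnegativity sets of a $d$-dimensional function space have VC dimension at most $d$ [2, Ch. 13]. Since $\dim U+1\le3\gamma N$, Sauer's lemma shows that there are at most $(e/(3\gamma))^{3\gamma N}$ distinct sets $H(h)$. For a fixed set $H$ of size at least $N/4$, the Chernoff inequality gives

$$\Pr\{|D\cap H|<\beta N/8\}\le e^{-\beta N/32}.$$

For small $\gamma$, a union bound shows that, with probability at least $3/4$,

$$|D\cap H(h)|\ge\beta N/8\quad\text{for all }h\in U\text{ with }|H(h)|\ge N/4.\tag{15}$$

Assume (14) and (15). Optimality of $f$ provides subgradients $\xi_x\in\partial\ell_x(f(x))$ such that

$$\sum_{x\in X}\xi_xv(x)+2\Omega(f,v)=0\qquad(v\in V).\tag{16}$$

At unsampled points, $\xi_x=0$. Convexity and (4) give $\xi_xf(x)\ge-(d_x)_+$. Taking $v=f$ in (16), we obtain

$$2\Omega(f)+\sum_x(\xi_xf(x))_+\le\Gamma.$$

Thus $\Omega(f)\le4N\sqrt{\nu'}$, and at most $N/2$ points satisfy both $f(x)>1/2$ and $\xi_x>32\sqrt{\nu'}$.

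Write $\xi|_Z=h+v|_Z$ with $h\in U$ and $v\in W_1$. Equation (16) yields

$$\|v\|^2=-2\Omega(f,v)\le2\sqrt{\rho\,\Omega(f)}\,\|v\|.$$

Therefore $\|v\|^2\le16\gamma N\nu'$, and $|v(x)|>\sqrt{\nu'}$ at no more than $16\gamma N$ points of $Z$. Let $B'$ consist of these points together with the points of $Z$ where the classifier errs, that is, where $f(x)\le1/2$.

The preceding count gives $|H(h)|\ge N/2-|B'|$. If $x\in H(h)\setminus B'$, then $f(x)>1/2$, and monotonicity of the subgradient gives

$$-d_x=\ell_x'(1/2)\le\xi_x\le34\sqrt{\nu'}.$$

Hence $D\cap H(h)\subseteq B'$. Either $|B'|>N/4$, or (15) applies. In both cases, $|B'|\ge\beta N/8$.

The number of errors is thus at least $(\beta/8-16\gamma)N\ge\beta N/16$. Conditions (13)–(15) hold together with unconditional probability at least $1/4$. The expected number of errors is at least $\beta N/64\ge\gamma N$.

*Quadratic loss.* For $f\in V$, let $\mathbf f=(f(x_i))_{i\le m}$, and let $|\cdot|$ be the Euclidean norm in $\mathbb R^m$. Diagonalizing the form that $\Omega$ induces on these vectors shows that the fitted vector is $S\mathbf y$. The matrix $S$ does not depend on the labels, is symmetric, has eigenvalues in $[0,1]$, and satisfies

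$$\mathbf z^{\mathsf T}S\mathbf z=\max_{f\in V}\{2\mathbf z^{\mathsf T}\mathbf f-|\mathbf f|^2-\Omega(f)\}.$$

For $v\in W_1$, this formula and (13) give

$$\mathbf v^{\mathsf T}S\mathbf v\ge|\mathbf v|^2-\Omega(v)\ge(1-2\gamma)|\mathbf v|^2.$$

For a sampled point $x$, let $\mathbf e_x$ be the indicator of $\{i:x_i=x\}$ divided by $\sqrt{m_x}$, and put $w_x=\mathbf e_x^{\mathsf T}S\mathbf e_x$. The vectors $\mathbf v$ with $v\in W_1$ lie in the span of the $\mathbf e_x$ with $x\in Z$. Taking a trace, we obtain

$$\sum_{x\in Z}w_x\ge(1-2\gamma)^2N\ge3N/4.$$

Thus $w_x\ge1/2$ at no fewer than $N/2$ points of $Z$. The range of $S$ lies in the span of all the $\mathbf e_x$. Consequently, $\hat f(x)$ equals $w_xa_x/m_x$ plus a variable independent of $a_x$.

Couple the labels under $P^-$ and $P^+$, independently for different $i$, so that $y_i^-\le y_i^+$ and they differ with probability $t$. Let $f^-$ and $f^+$ be the corresponding solutions. Put $\tau=\gamma^{1/4}/\sqrt{\nu'}$.

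Suppose that $w_x\ge1/2$, and fix the labels at all other points. The event $|f^-(x)-1/2|\le\tau$ confines the binomial count $a_x$ to an interval of length at most $8\gamma^{1/4}\sqrt{\nu'}$. Each value of this count has probability $O(1/\sqrt{\nu'})$, with an absolute constant. For small $\gamma$, the event therefore has probability at most $1/2$. It follows that

$$E\,|\{x\in Z:|f^-(x)-1/2|>\tau\}|\ge N/4.\tag{17}$$

Let $F_x$ be the number of labels at $x$ that differ in the two samples. It is binomial with parameters $m_x,t$. There are at most $2N$ distinct sample points, so

$$\frac{\nu'}2E\|f^+-f^-\|^2\le E|S(\mathbf y^+-\mathbf y^-)|^2\le E\sum_x\frac{F_x^2}{m_x}\le t^2m+2tN\le3\gamma N.$$

The expected number of points of $Z$ with $|f^+(x)-f^-(x)|>\tau$ is thus at most $6\sqrt\gamma N$.

If neither classifier errs at $x$, then $f^-(x)\le1/2<f^+(x)$, and hence $|f^-(x)-1/2|\le|f^+(x)-f^-(x)|$. By (17), the two classifiers together make at least $(1/4-6\sqrt\gamma)N\ge N/8$ errors on average. Taking account of the probability of (13), one of them makes at least $N/32\ge\gamma N$ errors on average. The lemma is proved.

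From now on, $\gamma$ is fixed as in Lemma 3.

## 5. SVM EFFICIENCY FOR CONDITIONALLY INDEPENDENT FEATURES

Put $R=(6/(\gamma\delta))^2$. Suppose that $N\ge1/\gamma$ and that distributions satisfying (8), (9), and (12) are given, with $\nu\ge\nu_*$ and $\nu'=R\nu$. Then $\nu'\ge\gamma^{-1}\ln N$. Either (10) fails, or Lemma 2 supplies the flexibility required by Lemma 3. Hence every SVM satisfies

$$\max\{E_A\Delta_m(P_A),\,\Delta_m(P^+),\,\Delta_m(P^-)\}\ge\min\Big\{\frac{\delta p^sN\sqrt\nu}{2m},\ \frac{\gamma^2\mu(Z)^2}{\sqrt{\nu'}}\Big\}.\tag{18}$$

It remains to realize these distributions with conditionally independent features.

**THEOREM 3** (features with $g$ values). There is an absolute constant $c_0>0$ such that, for all $n,g\ge2$ and $m\ge1$, every SVM in the sense of Definition 2 satisfies

$$\sup_{P\in\mathcal B(n,g)}\Delta_m(P)\ge c_0^n\min\Big\{\sqrt{g^n/m},\ (n\ln g)^{-n/2}\Big\}.\tag{19}$$

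In particular, for each of the three losses and $m\ge(gn\ln g)^n$,

$$c_0^n\sqrt{g^n/m}\ \le\ \inf_{k,\lambda}\ \sup_{P\in\mathcal B(n,g)}\Delta_m(P)\ \le\ \sqrt{g^n/m},\tag{20}$$

where the infimum is over kernels and regularization parameters independent of the sample.

**Proof.** For the grid $Z=\{1,\dots,g_0\}^n$ with $g_0\le g$, we have $s=n$ and $\kappa=1$. Thus $p$ is an absolute constant and $r=n\ln(g_0/p)$. By (5), there is an absolute constant $C$ such that

$$R\nu_*\le\Lambda:=(Cn\ln g)^n$$

for all these grids. Put $g_1=\min\{g,(m/\Lambda)^{1/n}\}$. Since

$$\sqrt{g_1^n/m}=\min\{\sqrt{g^n/m},\ \Lambda^{-1/2}\},$$

it suffices to prove a lower bound $c_1^n\sqrt{g_1^n/m}$ with an absolute $c_1>0$. If $g_1<2/\gamma$, this follows from (2).

Otherwise, take $g_0=\lfloor g_1\rfloor-1\ge g_1/2$, and set

$$N=g_0^n,\qquad\nu'=m/N,\qquad\nu=\nu'/R.$$

Then $N\ge1/\gamma$ and $\nu\ge\nu_*$. Let $\mu$ be uniform on $Z$. Condition (12) holds, and $P^\pm\in\mathcal B(n,g)$.

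Define $P_A$ on $Z$ by (8). The mass assigned so far is at most $3/R<1$. Give the remaining mass label 0, and spread it uniformly over $\{g\}\times\{1,\dots,g_0\}^{n-1}$.

In class 0, the last $n-1$ features are uniform and independent, and they are independent of the first. In class 1, if it has positive probability, the distribution is a product because

$$\sigma^{|x\setminus A|}=\prod_{j=1}^n\sigma^{\mathbf 1\{(j,x^j)\notin A\}}.$$

Thus $P_A\in\mathcal B(n,g)$. Label 1 never occurs outside $Z$, so (9) holds.

The right-hand side of (18) equals

$$\min\Big\{\frac{\delta p^n}{2\sqrt R},\ \gamma^2\Big\}\sqrt{N/m}.$$

This is at least $c_1^n\sqrt{g_1^n/m}$ for a suitable absolute $c_1$, which proves (19). Together with Theorem 2, it gives (20). The theorem is proved.

For example, take three features and $m=g^3$ observations. The Bayesian procedure has excess at most $2\sqrt3/g$. Every SVM of Definition 2 has worst-case excess at least a constant multiple of $(\ln g)^{-3/2}$.

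For $g=2$, the factor $c_0^n$ makes (19) uninformative. The second example of a core handles this case.

**THEOREM 4** (Boolean features). There is an absolute constant $C_0$ such that, for all integers $n,s\ge2$ and $1\le m\le n^s$, every SVM in the sense of Definition 2 satisfies

$$\sup_{P\in\mathcal B(n,2)}\Delta_m(P)\ge(C_0s^2\ln n)^{-20s^2}.\tag{21}$$

**Proof.** Write the feature values as 0 and 1, and identify a vector with the set of its ones. Use (5) with $\kappa=s$, and put $K=(C_0s^2\ln n)^s$. If $N\le n^s$, then $r\le s\ln(n/p)$. We can therefore choose $C_0$ so that, for all such $N$,

$$K\ge\max\{\nu_*,\ 2R,\ 6p^{-s},\ 16s,\ \gamma^{-2}\}.$$

The required bound is $K^{-20s}$. For $m<K^{24s}$, it follows from (2). Assume henceforth that $m\ge K^{24s}$.

Use only the first $n_0=\lfloor m^{1/s}K^{-8}\rfloor$ features, and set the others to zero. Then $K^{15}\le n_0\le n$. Let $Z$ consist of all $s$-element subsets of $\{1,\dots,n_0\}$, and take $\nu=K$ and $\nu'=RK\le K^2/2$. We have

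$$N=\binom{n_0}s\ge(n_0/s)^s\ge mK^{-9s},\tag{22}$$

and, in particular, $N\ge1/\gamma$. We will also use

$$\binom{n_0}{s+l}\le Nn_0^l,\qquad\binom{n_0}{s-l}\le N(2s/n_0)^l.\tag{23}$$

Consider the function $\Psi(\theta)=\theta^{-s}(1+\theta)^{n_0}$. The definition of $n_0$ gives

$$\Psi(K^{-9}/n_0)\ge m,\qquad\Psi(K^{-7}/n_0)\le2m/K^2.$$

By continuity, $\Psi$ takes every value in $[2m/K^2,m]$ on the interval

$$K^{-9}\le n_0\theta\le K^{-7}.\tag{24}$$

*Construction of $P_A$.* Put $\theta_1=K^{-2}/n_0$. For $x\subseteq\{1,\dots,n_0\}$, define

$$P_A(1,x)=\frac{\nu+\sqrt\nu}m\,\theta_1^{|x|-s}\sigma^{|x\setminus A|},\qquad P_A(0,x)=\frac\nu m\,\theta_0^{|x|-s}.$$

The total mass $\pi_1$ of class 1 is at most $2K\Psi(\theta_1)/m\le4K^{1-6s}\le1/2$. Choose $\theta_0$ in the interval (24) so that $\Psi(\theta_0)=m(1-\pi_1)/\nu$. Then $P_A$ is a probability distribution. Both expressions factor over the features, so $P_A\in\mathcal B(n,2)$. Condition (8) holds by construction.

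To verify (9), use $a_x^2/m_x\le a_x$ when $|x|>s$. By (23), these points contribute at most

$$2KN\sum_{l\ge1}(n_0\theta_1)^l\le4N/K.$$

If $|x|=s-l$ with $l\ge1$, conditioning on $m_x$ and using the second moment of the binomial distribution gives

$$E\frac{a_x^2}{m_x}\le1+\frac{(Ea_x)^2}{Eb_x}\le1+4K(\theta_0/\theta_1^2)^l\le1+4K(n_0/K^3)^l.$$

By (23), these points contribute at most $N(4s/n_0+16s/K^2)\le2N/K$. The total is at most $6N/K\le M$, as required.

*Construction of $P^\pm$.* Choose $\theta$ in the interval (24) with $\Psi(\theta)=m/\nu'$, and let

$$\mu(x)=\theta^{|x|}(1+\theta)^{-n_0}.$$

This is a product distribution, and $m\mu(x)=\nu'$ on $Z$. Use $E\sqrt{m_x}\le Em_x$ when $|x|>s$, and $E\sqrt{m_x}\le\sqrt{Em_x}$ when $|x|<s$. Since $n_0\sqrt\theta\ge K^3$, we obtain

$$E\sum_{x\notin Z}\sqrt{m_x}\le N\nu'\sum_{l\ge1}(n_0\theta)^l+N\sqrt{\nu'}\sum_{l\ge1}\Big(\frac{2s}{n_0\sqrt\theta}\Big)^l\le\frac{2N}K\le\frac{\gamma N}4.$$

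Thus (12) holds.

Finally, $\delta p^s/2\ge K^{-2}$, $\gamma^2/\sqrt{\nu'}\ge K^{-2}$, and $\mu(Z)\ge N/m$. By (22), the right-hand side of (18) is at least $K^{-18s-2}\ge K^{-20s}$. The theorem is proved.

**COROLLARY.** For all sufficiently large $n$, an SVM in the sense of Definition 2 can guarantee $\Delta_m(P)\le1/n$ on $\mathcal B(n,2)$ only if

$$m>n^{\lfloor\frac18\sqrt{\ln n/\ln\ln n}\rfloor}.$$

The Bayesian procedure has this guarantee for $m\ge8n^3$.

**Proof.** Let $s$ be the displayed exponent. For large $n$, we have $s\ge2$ and $C_0s^2\ln n\le(\ln n)^3$. The right-hand side of (21) is then at least $n^{-60/64}>1/n$. The last assertion follows from Theorem 1.

The distributions used in these proofs do not depend on $(V,\Omega)$. Averaging (18) and the two-point bound therefore extends (19) and (21), with an additional factor $1/3$, to random kernels drawn independently of the sample.

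## CONCLUSIONS

The comparison raised in [3] has the following answer for conditionally independent discrete features. Let $n$ be fixed and $m\ge(gn\ln g)^n$. Among the methods of Definition 2, the best possible worst-case excess is of order $\sqrt{g^n/m}$, whereas the Bayesian procedure has excess at most $2\sqrt{ng/m}$. The dependence on the sample size is the same, but the SVM constant is governed by the number of cells of the feature space. For Boolean features, these methods have no polynomial sample bound.

The optimal classifiers in this class have a simple linear representation, so the difficulty lies in how the loss function selects a solution. To recognize a rare class, the SVM must keep its decision function near zero on most of the core and above $1/2$ on a small product set. A quadratic regularizer that permits this for most such sets cannot also suppress the label noise.

The results have definite limits. The proof uses the fact that the constant function representing class 0 has zero penalty, so it does not cover labels $\pm1$ without an intercept. It also does not cover the logistic loss, or the choice of the kernel or regularization parameter from the data, as in cross-validation. The absolute constants are far too crude for numerical use, and the Boolean bound is not claimed to be sharp.
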